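# ON THE ORDER AND THE GAUSSIAN ZONE OF LARGE DEVIATIONS OF THE EMPIRIC D.F. FOR CONTINUOUS MULTIVARIATE LAWS, AND AN INTEGRAL TEST

Claude

*Autonomous unpublished manuscript*

**1. Introduction and preliminaries.** Let $X_1,X_2,\dots$ be independent random vectors in $R^m$ with distribution function (d.f.) $F$, and let $S_n$ be the empiric d.f. of the first $n$ of them. Put $D_n^+=\sup(S_n-F)$, $D_n^-=\sup(F-S_n)$ and $D_n=\max(D_n^+,D_n^-)$. The process $n^{1/2}(S_n-F)$ converges weakly to a centered Gaussian process $W_F$ [8].

Kiefer [12] proved that, for each $\eta>0$ and all $F$, $n$ and $r\ge0$,

$$P\{n^{1/2}D_n\ge r\}\le c(\eta,m)e^{-(2-\eta)r^2}.\tag{1.1}$$

He deduced that $\limsup nD_n^2/\log\log n=1/2$ almost surely when $F$ is continuous. He left open whether $e^{\eta r^2}$ can be replaced by a power of $r$. He also observed that the upper and lower classes, found by Chung [6] for $m=1$, depend on $F$ when $m>1$.

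The worst case is now well understood. Massart [14] obtained the bound $2e^{-2r^2}$ for $m=1$. For general $m$, Alexander [3] replaced $e^{\eta r^2}$ by a power of $r$, and Talagrand [15] obtained nearly optimal powers under entropy conditions. Adler and Brown [1] bounded the tail of $\sup W_F$ by $C(m)r^{2m-2}e^{-2r^2}$. For suitably regular $F$ they gave a lower bound of the same order, with a constant depending on $F$, and they obtained results on upper and lower classes.

Exact constants were found by Hogan and Siegmund [11] for two independent components, and under smoothness assumptions by Chan and Lai [5] and by Bai and Kalaj [4]. Of these, [5] is closest to the present work, since it treats moderate deviations of $S_n$ itself and gives an integral test. None of these results determines the order of the tail for an arbitrary continuous $F$.

Our main object is to replace (1.1) by an estimate which is correct from above and from below for each continuous $F$. Write $\vee$ for the coordinatewise maximum. Call a finite set a *basis* if each of its points is the largest in at least one coordinate. For $1\le s\le m$ and $0\le u\le1$ define

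$$\nu_s(\cdot)=P\{X_1\vee\dots\vee X_s\in\cdot\,;\ X_1,\dots,X_s\text{ form a basis}\},$$

$$b(u)=P\{\mathrm{Bin}(n,u)\ge nu+rn^{1/2}\}.$$

The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants.

THEOREM 1. *Let $0<\gamma<1$. For every continuous $F$, every $n$, and $1\le r\le\gamma n^{1/2}$,*

$$P\{n^{1/2}D_n^+\ge r\}\asymp\sum_{s=1}^m r^{2s}\int b(F(x))\,\nu_s(dx).\tag{1.2}$$

*The same holds for $D_n^-$ with $b(1-F(x))$ in place of $b(F(x))$. The constants depend only on $m$ and $\gamma$.*

For large $n$ the right side simplifies. Put

$$H(r)=\sum_{s=1}^m r^{2s-1}\int e^{-8r^2(F(x)-1/2)^2}\nu_s(dx),\qquad p(r)=H(r)e^{-2r^2}.$$

COROLLARY. *Let $F$ be continuous. With constants depending only on $m$, we have $c\le H(r)\le Cr^{2m-2}$ for $r\ge1$, and, for $r\ge2$,*

$$P\{n^{1/2}D_n\ge r\}\le CH(r/\sqrt3)\,e^{-2r^2}\quad\text{for all }n,\tag{1.3}$$

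$$P\{n^{1/2}D_n^\pm\ge r\}\asymp p(r)\quad\text{for }n\ge r^4\log r.\tag{1.4}$$

*If $m=2$ and $K$ is the d.f. of $F(X_1)$, then for $r\ge1$*

$$H(r)\asymp1+r^3\int_0^1[K(u)-u]\,e^{-8r^2(u-1/2)^2}du.\tag{1.5}$$

In particular the factor $e^{\eta r^2}$ in (1.1) may be replaced by $1+r^{2m-2}$. What we claim as new is the determination of the factor belonging to each continuous $F$.

Our second theorem has no unspecified constants. It identifies the zone in which the tail is asymptotically equal to its Gaussian limit, uniformly in $F$.

THEOREM 2. *Let $r\to\infty$ and $n^{-1}r^4\log r\to0$. Then, uniformly over all continuous $F$ on $R^m$, the three ratios*

$$\frac{P\{n^{1/2}D_n^+\ge r\}}{P\{\sup W_F\ge r\}},\qquad\frac{P\{n^{1/2}D_n^-\ge r\}}{P\{\sup W_F\ge r\}},\qquad\frac{P\{n^{1/2}D_n\ge r\}}{P\{\sup|W_F|\ge r\}}\tag{1.6}$$

*tend to 1. For $m\ge2$ this zone cannot be enlarged: if $r\to\infty$ and $n^{-1}r^4\log r\to\tau^2$ with $0<\tau<1$, there are continuous $F$, depending on $r$, for which the ratios tend to $e^{-4\tau/3}$, $e^{4\tau/3}$ and $\cosh(4\tau/3)$.*

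Theorem 1 also yields the analogue of Chung's theorem.

THEOREM 3. *Let $F$ be continuous and let $\lambda_n\ge1$ be nondecreasing. The probability that $n^{1/2}D_n>\lambda_n$ infinitely often is 0 or 1 according as*

$$\sum_n n^{-1}\lambda_n^2H(\lambda_n)e^{-2\lambda_n^2}\tag{1.7}$$

*converges or diverges. The same holds for $D_n^+$ and for $D_n^-$.*

For $m=2$ and $\lambda_n^2=\frac12\log\log n+\lambda\log\log\log n$, Kiefer exhibited laws with critical values $\lambda=1$ and $\lambda=3/2$. Every intermediate value also occurs. By [10], a continuous d.f. $K_0$ on $[0,1]$ with $K_0(t)>t$ on $(0,1)$ is the function $K$ of some law on the unit square with uniform marginals. Take $K_0(t)=t+t^\alpha(1-t)$ with $0<\alpha<2$. Let $F$ give mass $1/2$ to a copy of that law on $[1/2,1]^2$, and spread the rest uniformly on the diagonal of $[0,1/2]^2$. Then $K(u)-u\asymp(u-1/2)_+^\alpha$ near $1/2$. Hence $H(r)\asymp r^{2-\alpha}$, and the critical value is $3/2-\alpha/4$.

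The right side of (1.2) is, up to constants, the union bound over the orthants spanned by an auxiliary sample of about $r^2$ points. Counting such objects through their bases is the technique of Clarkson and Shor [7]. The upper bound follows by chaining (Lemma 2), and the lower bound by the second moment method. The obstacle to the latter is that, for irregular $F$, one orthant may have very many close neighbors. Lemmas 3 and 4 show that such orthants are always a small minority. In Lemma 5 we divide by the size of a clump of high values, an idea familiar from [2] and [5]. Section 4 follows the scheme of Erdős [9].

We first need some binomial estimates. From now on $c$ and $C$ denote positive constants depending only on $m$ and $\gamma$. In Lemmas 1–4, $r\le\gamma n^{1/2}$ and $r$ exceeds a suitable constant. Write $F(A)$ for the probability of a Borel set $A$, and put

$$Z(A)=\#\{i\le n:X_i\in A\}-nF(A),\qquad\rho(A,A')=r^2F(A\triangle A'),$$

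$$\varepsilon=rn^{-1/2},\qquad a=1/\varepsilon,\qquad z=rn^{1/2}=r^2a,\qquad z'=z-40ma.$$

Let $I(v,u)=v\log\frac vu+(1-v)\log\frac{1-v}{1-u}$. Chernoff's bound gives $b(u)\le e^{-r^2J(u)}$, where

$$J(u)=\frac{I(u+\varepsilon,u)}{\varepsilon^2}=\int_0^1\frac{(1-t)\,dt}{(u+\varepsilon t)(1-u-\varepsilon t)}\tag{1.8}$$

for $0<u\le1-\varepsilon$, and $J=\infty$ elsewhere. By (1.8), $J''\ge16$. So if $u_0$ minimizes $J$,

$$J(u)\ge J(u_0)+8(u-u_0)^2.\tag{1.9}$$

There is a constant $\kappa>0$ with $2\kappa\le u_0\le1-\varepsilon-2\kappa$. Indeed, for $\varepsilon\le1/4$, (1.8) shows that $1/2-\varepsilon\le u_0\le1/2$. For $1/4\le\varepsilon\le\gamma$, the derivative

$$\varepsilon^2J'(u)=\log\frac{(u+\varepsilon)(1-u)}{u(1-u-\varepsilon)}-\frac{\varepsilon}{u(1-u)}$$

tends to $-\infty$ and $+\infty$ at the two endpoints, uniformly in $\varepsilon$.

Call $u$ *central* if $|u-u_0|\le\kappa$. For such $u$, both $J$ and $J''$ are at most $C$. Finally put

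$$\beta=b(u_0),\qquad g(u)=b(u)+r^{-2m}\beta.$$

LEMMA 1. *Let $u=F(A)$.*

(a) *If $u$ is central, then $b(u)\asymp r^{-1}e^{-r^2J(u)}$. For any $u,v\in[0,1]$ with $|u-v|\le r^{-5/4}$, we have $g(u)\le Cg(v)$.*

(b) *Let $\Delta$ lie in $A$ or in its complement. If $1\le\theta\le a$, $r^2\theta^2F(\Delta)\le4m$ and $t\ge0$, then*

$$P\{Z(A)\ge z',\ |Z(\Delta)|\ge ta\}\le Cg(u)e^{-c\theta t}.$$

*In particular, $P\{Z(A)\ge z'\}\le Cg(u)$.*

(c) *If $u$ is central, then for every $A'$,*

$$P\{Z(A)\ge z,\ Z(A')\ge z\}\le Cb(u)e^{-\kappa\rho(A,A')/4}.$$

*Proof.* Let $u$ be central and let $p_j=P\{\mathrm{Bin}(n,u)=j\}$. For $|j-nu-z|\le40ma$ we have $nI(j/n,u)=r^2J(u)+O(1)$, since $\partial I/\partial v=O(\varepsilon)$ in this range. Stirling's formula then gives $p_j\asymp n^{-1/2}e^{-r^2J(u)}$. For $j\ge nu+z$ we have $p_{j+1}/p_j\le1-\varepsilon\le e^{-1/a}$. Summing,

$$b(u)\asymp P\{Z(A)\ge z'\}\asymp E[e^{(Z(A)-z)/(2a)};Z(A)\ge z]\asymp r^{-1}e^{-r^2J(u)}.\tag{1.10}$$

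If $|u-u_0|>r^{-3/4}$, then $b(u)\le Cr^{-2m}\beta$ by (1.9). Otherwise $|J'|\le Cr^{-3/4}$ between $u$ and $v$, so $b(u)\asymp b(v)$. This proves (a).

For the other parts we use the fact that a binomial variable $\zeta$ satisfies

$$Ee^{\sigma(\zeta-E\zeta)}\le e^{\sigma^2E\zeta}\qquad(|\sigma|\le1).\tag{1.11}$$

In (b), the choice $\sigma=\pm\theta/a$ gives

$$P\{|Z(\Delta)|\ge ta\}\le Ce^{-\theta t}.\tag{1.12}$$

Fix a constant $C_1$ with $2C_1^2\ge J(u_0)+1$. Suppose $u$ is central, and condition on a value of $Z(A)$ in $[z',C_1z]$. The count in $\Delta$ is then binomial. Its mean is at most $nF(\Delta)/\kappa$ and differs from $nF(\Delta)$ by at most $C_1zF(\Delta)/\kappa\le Ca/\theta$. Thus (1.12) holds conditionally, and (1.10) gives the required bound for this part of the event.

There remain the event $Z(A)>C_1z$ for central $u$, and the event $Z(A)\ge z'$ for other $u$. Each has probability at most $Ce^{-r^2(J(u_0)+c)}$. For the first, this is Hoeffding's inequality. For the second, the Chernoff exponent $nI(u+z'/n,u)$ is convex in $u$ and equals $r^2J(u)+O(1)$ at $u_0$ and at $u_0\pm\kappa$, so (1.9) applies. A weighted geometric mean of this bound and (1.12), with small weight on the latter, is at most $Cr^{-2m}\beta e^{-c\theta t}$. This proves (b).

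For (c), condition on $Z(A)=y\ge z$ and put $\delta=F(A\triangle A')$. The counts in $A\setminus A'$ and $A'\setminus A$ are independent binomials with total mean at most $n\delta/\kappa$. The conditional mean of $Z(A')$ is

$$y-y\Big[\frac{F(A\setminus A')}{u}+\frac{F(A'\setminus A)}{1-u}\Big]\le y-z\delta.\tag{1.13}$$

By (1.11) with $\sigma=\kappa/(2a)$, the conditional probability that $Z(A')\ge z$ is at most $\exp\{\sigma(y-z)-\kappa r^2\delta/4\}$. Now apply (1.10). ∎

**2. Proof of Theorem 1.** Transforming the coordinates separately, we may assume that the marginals of $F$ are uniform on $[0,1]$. Almost surely all sample points have positive coordinates, and no two agree in any coordinate. All finite point sets below are assumed to have these properties.

Let $Q_x=\{y:y\le x\}$. When treating $D_n^+$ put $A_x=Q_x$, and when treating $D_n^-$ let $A_x$ be the complement of $Q_x$. Put $u_x=F(A_x)$. In either case we must estimate

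$$P_n=P\{\sup_xZ(A_x)\ge z\}.$$

A *cut* of a finite set $\Gamma$ is a set of the form $\Gamma\cap Q_x$. There are at most $(1+\#\Gamma)^m$ cuts. The maximum $\vee B$ of a nonempty cut $B$ is its *corner*, and we put $\vee\emptyset=0$. Let $V(\Gamma)$ be the set of corners of nonempty cuts. Nonempty cuts, corners, and nonempty bases contained in $\Gamma$ correspond one to one. Hence, for a sample $\Gamma$ of size $N$ from $F$,

$$E\sum_{x\in V(\Gamma)}f(x)=\int f\,d\mu_N,\qquad\text{where }\mu_N=\sum_{s=1}^m\binom Ns\nu_s.\tag{2.1}$$

"Conditioning on the basis" of $x$ will mean writing such a sum as a sum over sets of indices, and conditioning each term on the points with those indices. The other points remain independent with d.f. $F$.

Let $N=\lceil r^2\rceil$ and $N_j=16^jN$. Let $\Gamma_j$ consist of the first $N_j$ points of a sample from $F$ independent of the $X_i$. Then $\mu_{N_j}\le C16^{jm}\mu_N$. Put

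$$\Omega=\int g(u_x)\,\mu_N(dx),\qquad\pi_j(x)=\vee(\Gamma_j\cap Q_x),\qquad\Delta_j(x)=Q_x\setminus Q_{\pi_j(x)}.$$

A further sample point can fall in $\Delta_j(x)$ only if, among all the sample points in $Q_x$, it is the largest in some coordinate. By exchangeability,

$$EF(\Delta_j(x))\le m/N_j.\tag{2.2}$$

Apply this to an $x$ with $u_x=u_0$. With probability at least $1/2$, some $y\in V(\Gamma_0)$ has $|u_y-u_0|\le2m/N$, and so $b(u_y)\ge c\beta$. Also, $\mu_N$ has total mass at most $Cr^{2m}$, and $g(u)\le Cr^{-2m}\beta$ for noncentral $u$. Therefore

$$c\beta\le\Omega\le C_2\int_{\{u_x\text{ central}\}}b(u_x)\,\mu_N(dx)\tag{2.3}$$

for a constant $C_2$. Thus the right side of (1.2) is of order $\Omega$.

LEMMA 2. *We have $P_n\le C\Omega$. Moreover, if $l\ge0$ is an integer with $2^l\le a$, then*

$$P_n\le P\Big\{\max_{x\in V(\Gamma_l)}Z(A_x)\ge z-33m-4\cdot2^{-l/2}a\Big\}+C2^{-l}\Omega.\tag{2.4}$$

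*Proof.* Let $q$ be the largest integer with $2^q\le a$. For $0\le j\le q$ put

$$\delta_j=4m8^{-j}r^{-2},\qquad t_j=2^{-j/2},\qquad z_j=z-33m-a\sum_{i=j}^qt_i.$$

Note that $z_j\ge z'>0$.

When $\sup Z(A_x)\ge z$, choose a point $x$ depending only on the $X_i$, as follows. For $D_n^+$, take a corner of $\{X_1,\dots,X_n\}$ with $Z(A_x)\ge z$. For $D_n^-$, take a rational point with $Z(A_x)\ge z-1$. By (2.2), with conditional probability at least $1-2^{-l-1}$ we have $F(\Delta_j(x))\le\delta_j$ for $l\le j\le q$. Suppose this holds and that $Z(A_{\pi_l(x)})<z_l$. There are two cases.

Suppose first that $Z(A_{\pi_q(x)})\ge z_q$. Then for some $j$ with $l\le j<q$, the corner $y=\pi_{j+1}(x)$ of $\Gamma_{j+1}$ has $Z(A_y)\ge z_{j+1}$, while $Z(A_{\pi_j(x)})<z_j$. Since $\pi_j(y)=\pi_j(x)$, it follows that

$$F(\Delta_j(y))\le\delta_j,\qquad Z(A_y)\ge z',\qquad|Z(\Delta_j(y))|\ge t_ja.\tag{2.5}$$

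Condition on the auxiliary sample and apply Lemma 1(b) with $\theta=2^j$. The expected number of $y\in V(\Gamma_{j+1})$ satisfying (2.5) is at most

$$C16^{(j+1)m}\exp(-c2^{j/2})\,\Omega.\tag{2.6}$$

Suppose next that $Z(A_{\pi_q(x)})<z_q$. This is impossible for $D_n^-$, because $n\delta_q\le32m$. For $D_n^+$ it implies $Z(\Delta_q(x))\ge t_qa+33m$. Sum over all corners $y$ of $\{X_1,\dots,X_n\}$ as candidates for $x$, conditioning on the basis of $y$ and on the auxiliary sample. Replacing the basis points by fresh observations changes each value of $Z$ by at most $m$ and restores the unconditional law of $Z$. The modified $Z$ satisfies (2.5) with $j=q$. Since $n\le N_{q+1}$, this case has probability at most (2.6) with $j=q$.

The sum of (2.6) over $j\ge l$ is at most $C2^{-l}\Omega$. This proves (2.4) with $(1-2^{-l-1})P_n$ on the left. For $l=0$, the union bound and Lemma 1(b) now give $P_n\le C\Omega$, and (2.4) follows. ∎

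The next lemma is deterministic. Fix a finite set $\Gamma$ and an integer $k\ge1$. For a cut $B$ and $v\in\Gamma$, let $B+v$ be the smallest cut containing $B$ and $v$. Its corner is $(\vee B)\vee v$. Define

$$\deg B=\#\{v\in\Gamma\setminus B:\ \#((B+v)\setminus B)\le k\}.$$

This number need not be bounded in terms of $k$ and $m$. In the other direction, a cut $U$ contains at most $(k+1)^m$ cuts $B$ with $\#(U\setminus B)\le k$. Indeed, each such $B$ arises by deleting from $U$, for every $i$, its $k_i$ highest points in coordinate $i$, where $0\le k_i\le k$.

LEMMA 3. *Let $T\ge2^{m+2}k$ and $M=T^{2^{m-1}}$. Give the cuts positive weights $w(B)$ with sum $w^*$. Suppose that the weights of nested cuts differing by at most $M$ points agree within a factor $C_0$. Call a cut $U$ bad if it contains a cut $B$ with $\#(U\setminus B)\le k$ and $\deg B>M$. Then the bad cuts have total weight at most $CC_0^2k^mT^{-1}w^*$.*

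*Proof.* We first show that, for $T\le t\le M$,

$$\sum_{\deg B>t}w(B)\deg B\le CC_0k^mt^{-1}w^*.\tag{2.7}$$

Let $\deg B>t$. Group the points $v$ counted by $\deg B$ according to the nonempty set $\Lambda$ of coordinates in which $v$ exceeds $\vee B$. Order each group increasingly by coordinate $i=\min\Lambda$, and discard its first $\lfloor t/2^{m+1}\rfloor$ members. At least $\frac12\deg B$ points remain.

For a remaining $v$, start from the point $x=(\vee B)\vee v$ and raise its coordinates in $\Lambda\setminus\{i\}$ continuously to 1, one after another. The corresponding cut starts as $B+v$ and grows one point at a time. At the end it contains all the predecessors of $v$ in its group. So we meet a cut $B'$ with $\#(B'\setminus B)=j$ for every $j$ from $k$ to $\lfloor t/2^{m+1}\rfloor$. These are at least $t/2^{m+2}$ cuts, and each satisfies $w(B)\le C_0w(B')$.

Conversely, $B'$ and $\Lambda$ determine $v$, which is the highest point of $B'$ in coordinate $i$. They also determine $x$, which agrees with $v$ on $\Lambda$ and with $\vee B'$ elsewhere. Thus they determine $B+v$, leaving at most $(k+1)^m$ choices for $B$. Summing over the triples $(B,v,B')$ gives

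$$\frac{t}{2^{m+3}}\sum_{\deg B>t}w(B)\deg B\le C_02^m(k+1)^mw^*,$$

which is (2.7).

Now let $U$ be bad, with $B$ as in the statement. Put $B_m=B$ and $B_{i-1}=B_i+v_i$, where $v_i$ is the highest point of $U$ in coordinate $i$. (If $U$ is empty, let all $B_i$ be empty.) Then $B_0=U$, and given $B_i$ there are at most $1+\deg B_i$ possibilities for $B_{i-1}$.

Put $T_i=T^{2^{i-1}}$, and let $i\ge1$ be the least index with $\deg B_i>T_i$. It exists because $T_m=M$. Given $i$ and $B_i$, the number of possible $U$ is at most

$$(1+\deg B_i)\prod_{1\le j<i}(1+T_j)\le2^m\,\frac{T_i}{T}\,\deg B_i.$$

Each has $w(U)\le C_0w(B_i)$. Apply (2.7) with $t=T_i$ and sum over $i$. ∎

We now transfer this to the distance $\rho$. For $x\in V(\Gamma_l)$ put

$$\Psi_l(x)=\sum_{y\in V(\Gamma_l)}e^{-\kappa\rho(Q_x,Q_y)/16}.$$

LEMMA 4. *For $\eta>0$ and $l\ge0$ there are numbers $L$ and $R$, depending only on $\eta,l,m,\gamma$, such that for $r\ge R$*

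$$E\sum_{x\in V(\Gamma_l)}g(u_x)1\{\Psi_l(x)>L\}\le\eta\Omega.\tag{2.8}$$

*Proof.* For an integer $k\ge1$, let $x^k$ be the point whose $i$th coordinate is the least $t\in[0,x_i]$ with $F(Q_x\cap\{v:v_i>t\})\le k/N$. Then $F(x)-F(x^k)\le mk/N$. Put

$$R_k(x)=\{v\notin Q_{x^k}:F(x^k\vee v)-F(x^k)\le(m+1)k/N\}.$$

If $F(Q_x\triangle Q_y)\le k/N$, then $y\ge x^k$ and $Q_y\subset Q_{x^k}\cup R_k(x)$. A corner $y$ with this property is therefore determined by a cut of $\Gamma_l\cap R_k(x)$. The number of such corners is at most

$$[1+\#(\Gamma_l\cap R_k(x))]^m.\tag{2.9}$$

Put $e_m=2^{m+1}(m+2)$ and let $k_0$ be large. Call $x$ *regular* if $NF(R_k(x))\le k^{e_m}$ for all $k\ge k_0$. For regular $x$ and $k\ge k_0$, the mean of (2.9) given the basis of $x$ is at most $C(16^lk^{e_m})^m$. Hence the conditional mean of $\Psi_l(x)$ is bounded in terms of $k_0,l,m,\gamma$. By Markov's inequality, the regular corners contribute at most $\eta\Omega/2$ to (2.8) when $L$ is large. Since $\mu_{N_l}\le C16^{lm}\mu_N$, it suffices to prove that

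$$\int_{\text{irregular}}g(u_x)\,\mu_N(dx)\le(Ck_0^{-1}+o(1))\Omega\qquad(r\to\infty).\tag{2.10}$$

For $k\ge k_0$ with $k^{e_m}<N$, call a cut of $\Gamma_0$ *$k$-bad* if it is bad in the sense of Lemma 3, with $k'=100(m+1)k$ in place of $k$ and with $T=k^{m+2}$. Here $M=k^{e_m/4}<N^{1/4}$. Give the cuts the weights $w(B)=g(u_{\vee B})$.

Outside an event of probability at most $(N+1)^{2m}\exp(-cr^{3/4})$, all nested cuts $B\subset B'$ differing by at most $N^{1/4}$ points satisfy $F(\vee B')-F(\vee B)\le r^{-5/4}$. This follows by conditioning on the two bases and bounding a binomial lower tail. By Lemma 1(a), Lemma 3 then applies with a constant $C_0$. On the exceptional event we use $w^*\le C(N+1)^m\beta$. By (2.3), $Ew^*\le C\Omega$. So the expected weight of the cuts which are $k$-bad for some $k$ is at most

$$C\sum_{k\ge k_0}k^{-2}\,\Omega+o(\Omega).\tag{2.11}$$

Finally, condition on the basis of an irregular $x\in V(\Gamma_0)$. Choose $k\ge k_0$ with $NF(R_k(x))>k^{e_m}$; necessarily $k^{e_m}<N$. Put $U=\Gamma_0\cap Q_x$ and $B=\Gamma_0\cap Q_{x^k}$. The mean of $\#(U\setminus B)$ is at most $2mk$, so this number exceeds $k'$ with probability at most $1/50$.

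The number of nonbasis points in $R_k(x)$ is binomial with a mean $\omega\ge k^{e_m}/2$. It is less than $\omega/2$ with probability at most $4/\omega$. Given that a specified sample point equals $v\in R_k(x)$, the mean of $\#((B+v)\setminus B)$ is at most $m+1+(m+1)k\le k'/50$. So the number of such points not counted by $\deg B$ has mean at most $\omega/50$, and exceeds $\omega/4$ with probability at most $4/50$.

Thus, with conditional probability at least $1/2$, we have $\#(U\setminus B)\le k'$ and $\deg B\ge\omega/4>M$, so that $U$ is $k$-bad. The left side of (2.10) is therefore at most twice (2.11). ∎

*Proof of Theorem 1.* For large $r$ the upper bound is Lemma 2. For the lower bound, apply Lemma 4 with $l=0$ and $\eta=1/(2C_2)$. Let $G$ be the set of $x\in V(\Gamma_0)$ with $u_x$ central and $\Psi_0(x)\le L$. Let $Y$ be the number of $x\in G$ with $Z(A_x)\ge z$. Lemma 1(c) gives $E(Y^2\mid\Gamma_0)\le CL\,E(Y\mid\Gamma_0)$. By the Cauchy–Schwarz inequality, (2.3) and (2.8),

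$$P_n\ge P\{Y>0\}\ge(CL)^{-1}E\sum_{x\in G}b(u_x)\ge c\Omega.$$

For bounded $r\ge1$, both sides of (1.2) are bounded above. Moreover $b(u)\ge c$ for $(1-\gamma)/4\le u\le1-\gamma$, by the Berry–Esseen theorem for large $n$ and by $b(u)\ge u^n$ for the other $n$. Taking $x$ with $u_x=(1-\gamma)/2$, we obtain $P_n\ge c$. The argument of (2.2), for this $x$ and a sample of fixed size $N'=\lceil8m/(1-\gamma)\rceil$, gives $\int b(u_y)\,\mu_{N'}(dy)\ge c$. So the right side of (1.2) is also bounded below. ∎

*Proof of the Corollary.* From now on take $\gamma=2/3$. The hypotheses of (1.4) imply $r\le\gamma n^{1/2}$. For bounded $r$ all the assertions follow from $H(r)\asymp1$ and the preceding paragraph, so let $r$ be large. We write $d=u-1/2$ throughout.

Put $k=\lceil2r^2\rceil$, and let $h$ be the expected number of cuts of size $k$ in a sample $\Gamma$ of size $2k$. Conditioning on bases,

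$$h=\sum_{s=1}^m\binom{2k}s\int\binom{2k-s}kF^{k-s}(1-F)^k\,d\nu_s.$$

With $u=F(x)$, the integrand is of order $r^{-1}e^{-8r^2d^2}$ for $|d|\le r^{-1/2}$, and is at most $Ce^{-r}$ elsewhere. Also $1\le h\le(k+1)^{m-1}$, since in the description preceding Lemma 3 the cuts with given $k_1,\dots,k_{m-1}$ are nested. Hence $H(r)\asymp h$, which proves the bounds on $H$.

Let $m=2$. A cut of size $k$ is determined by its highest point $v$ in the first coordinate. A point $v$ arises in this way if and only if

$$\#(\Gamma\cap Q_v)\le k\le\#\{y\in\Gamma:y_1\le v_1\}.$$

Exactly $k-1$ points violate the second inequality, and they all satisfy the first. So if $\zeta$ is the median of $2k-1$ independent uniform variables,

$$h=2kP\{F(X_1)<\zeta\}-k+1=1+2kE[K(\zeta)-\zeta].$$

The density of $\zeta$ is of order $re^{-8r^2d^2}$ for $|d|\le r^{-1/2}$, and is at most $Ce^{-r}$ elsewhere. As $K(u)\ge u$, this proves (1.5).

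Inserting $1/[v(1-v)]\ge4+16(v-1/2)^2$ in (1.8), we obtain

$$J(u)\ge2+8d^2+\tfrac{16}3\varepsilon d+\tfrac43\varepsilon^2\ge2+\max(\tfrac83d^2,\tfrac49\varepsilon^2).\tag{2.12}$$

For small $d$ and $\varepsilon$, the error in the first inequality is $O(d^4+\varepsilon^4)$.

Put $d_r=r^{-1}(2m\log r)^{1/2}$. For $|d|>d_r$, (2.12) gives $b(u)\le r^{-5m}e^{-2r^2}$. For $|d|\le d_r$ and $n\ge r^4\log r$, it gives $r^2J(u)=2r^2+8r^2d^2+O(1)$. Thus (1.4) follows from Theorem 1, Lemma 1(a) and $H\ge c$.

For $r\le\gamma n^{1/2}$, (1.3) follows in the same way. Indeed, $b(u)\le Cr^{-1}\exp(-2r^2-\frac83r^2d^2)$ for central $u$, and $b(u)\le e^{-(2+c)r^2}$ otherwise.

For $\gamma n^{1/2}<r\le n^{1/2}$, note that $nD_n\le m+\max|Z(Q_x)|$, the maximum being over the grid of mesh $1/n$. By (2.12), with $r'=r-mn^{-1/2}$, the probability in (1.3) is at most

$$2(n+1)^m\exp\{-2r'^2-4r'^4/(9n)\}\le Ce^{-2r^2}.$$

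For $r>n^{1/2}$ it is zero. ∎

**3. Proof of Theorem 2.** In this section $r\to\infty$, and all estimates are uniform in $F$ and in $n\ge r^4\log r$. In particular $a\to\infty$. If $F(A)=u=1/2+d$ with $|d|\le d_r$, then for bounded $y$

$$P\{Z(A)\ge z+ya\}=\frac{1+o(1)}{r\sqrt{8\pi}}\exp\{-4y-2r^2-8r^2d^2-\tfrac{16}3r^2\varepsilon d\}.\tag{3.1}$$

Indeed, by Stirling's formula the first term of this binomial tail is $(1+o(1))(\pi n/2)^{-1/2}e^{-r^2J(u)-4y}$. The ratio of successive terms is $1-(4+o(1))/a$ over the next $O(a)$ terms, and decreases thereafter. The expansion (2.12) now gives (3.1), since $r^2\varepsilon^2\le1/\log r$.

Only the last term of the exponent in (3.1) depends on $n$, and it satisfies

$$|r^2\varepsilon d|\le(2m\,n^{-1}r^4\log r)^{1/2}.\tag{3.2}$$

The next lemma shows that the correction for overlapping events is asymptotically independent of $n$.

LEMMA 5. *Fix $L$ and $y\in[0,1]$. Let $\mathcal A$ be a finite family of sets, with repetitions allowed. Suppose that for every $A\in\mathcal A$ we have $|F(A)-1/2|\le d_r$ and*

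$$\#\{A'\in\mathcal A:\rho(A,A')\le t\}\le Le^{\kappa t/8}\qquad(t\ge0).\tag{3.3}$$

*There are numbers $\Theta(A)\in(0,1]$, determined by $F$, $r$ and $\mathcal A$ alone, such that, uniformly in $\mathcal A$,*

$$P\Big\{\max_{\mathcal A}Z(A)\ge z-ya\Big\}=(1+o(1))e^{4y}\sum_{A\in\mathcal A}b(F(A))\Theta(A).$$

*Proof.* Let $\xi$ be exponential with mean $1/4$. Let $G$ be an independent centered Gaussian process with $EG(B)G(B')=r^2F(B\cap B')$. Put

$$Y_A=\#\{A'\in\mathcal A:\xi+G(A\triangle A')\ge2\rho(A,A')\},\qquad\Theta(A)=E(1/Y_A).$$

The set $A$ itself is always counted. By the exponential Markov inequality, $A'$ is counted with probability at most $\frac43e^{-3\rho(A,A')/2}$. Hence $\Theta(A)\ge1/EY_A\ge c/L$.

Let $\mathcal E_A=\{Z(A)\ge z-ya\}$, and let $Y$ be the number of these events which occur. The required probability equals

$$\sum_AP(\mathcal E_A)E(1/Y\mid\mathcal E_A).$$

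By (3.1), it suffices to prove that $E(1/Y\mid\mathcal E_A)-\Theta(A)\to0$ uniformly.

Lemma 1(c), with $r-y/r$ in place of $r$, gives $P(\mathcal E_{A'}\mid\mathcal E_A)\le Ce^{-\kappa\rho(A,A')/5}$. By (3.3), omitting the sets with $\rho(A,A')>t$ therefore changes each of the two expectations by at most $CLe^{-ct}$. So we may fix $t$ and keep only the boundedly many sets with $\rho(A,A')\le t$. Passing to a subsequence, we may assume that their number is constant and that all the quantities

$$r^2F((A\triangle A')\cap(A\triangle A''))\tag{3.4}$$

converge.

Given $\mathcal E_A$, the variable $y+(Z(A)-z)/a$ converges in law to $\xi$, by (3.1). Now condition on a value $Z(A)=z+O(a)$. Apart from a constant, the vector with components $(Z(A')-Z(A))/a$ is distributed as a sum of independent vectors with entries bounded by $1/a$. Its means are $-2\rho(A,A')+o(1)$, by the formula in (1.13). Its covariances differ from (3.4) by $o(1)$, by the multinomial covariance formula. By Lindeberg's theorem it has the same limit law as the vector with components $G(A\triangle A')-2\rho(A,A')$.

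The joint laws therefore have the same limit. Since $\xi$ has a density, the reciprocal of the count is almost surely continuous under that limit law. This proves the lemma. ∎

*Proof of Theorem 2.* Let $P_n$ now denote any one of the three numerators in (1.6). By the Corollary and its proof, $P_n$ and both versions of $\Omega$ are of order $p(r)$.

Fix $0<\eta<1$. Choose $l$ with $4\cdot2^{-l/2}<\eta$, and then $L$ from Lemma 4. Retain those $x\in V(\Gamma_l)$ for which $|F(x)-1/2|\le d_r$ and $\Psi_l(x)\le L$. Let $\mathcal A$ consist of the corresponding sets $Q_x$ for $D_n^+$, of their complements for $D_n^-$, and of both for $D_n$. This random family does not depend on $n$.

Members of one type (orthants or complements) within distance $t$ of a given set are within $2t$ of each other. Since $\Psi_l\le L$, there are at most $Le^{\kappa t/8}$ of them. So (3.3) holds with $2L$ in place of $L$.

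Lemma 2 gives, for large $r$,

$$P\Big\{\max_{\mathcal A}Z(A)\ge z\Big\}\le P_n\le P\Big\{\max_{\mathcal A}Z(A)\ge z-\eta a\Big\}+C\eta p(r).$$

Here the corners with $\Psi_l>L$ were removed by Lemmas 4 and 1(b). Those with $|F(x)-1/2|>d_r$ were removed by (2.12), applied with $r-\eta/r$. Applying Lemma 5 conditionally on $\Gamma_l$, we obtain for large $r$

$$|P_n-\Sigma_n|\le C\eta p(r),\qquad\text{where }\Sigma_n=E\sum_{A\in\mathcal A}b(F(A))\Theta(A).\tag{3.5}$$

The law of the supremum of a bounded Gaussian process has no atom except possibly at the left end of its support [16]. By (1.1), a large $r$ is not that point. By weak convergence we can therefore choose $n'\ge r^5$, depending on $F$ and $r$, such that the ratio of $P_{n'}$ to the corresponding denominator in (1.6) tends to 1.

Now (3.5) holds for $n$ and $n'$ with the same $\mathcal A$ and $\Theta$. If $n^{-1}r^4\log r\to0$, then (3.1) and (3.2) give $\Sigma_n=(1+o(1))\Sigma_{n'}$. Since $\eta$ is arbitrary, $P_n/P_{n'}\to1$. This proves the first assertion.

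For the second we may take $m=2$, since repeating a coordinate does not alter the statistics. Put $v=1/2+(\log r)^{1/2}/(4r)$. Let $F$ spread mass $v$ uniformly on the segment from $(0,0)$ to $(v,v)$, and the rest uniformly on the segment from $(v,1)$ to $(1,v)$.

The image of $\nu_1$ under $F$ is Lebesgue measure on $[0,v]$ together with an atom at $v$. It contributes $O(r^{1/2})$ to $H(r)$. The image of $\nu_2$ has density $2(1-u)$ on $[v,1]$. Its contribution is of order $r^{3/2}(\log r)^{-1/2}$, and all but a fraction $o(1)$ of it comes from $[v,v+1/r]$. As $\Theta\le1$, the corners with $F(x)$ outside this interval contribute $o(p(r))$ to $\Sigma_n$ and to $\Sigma_{n'}$.

For the other corners, $\frac{16}3r^2\varepsilon(F(x)-1/2)\to4\tau/3$. By (3.1), the ratio of corresponding terms of $\Sigma_n$ and $\Sigma_{n'}$ tends to $e^{-4\tau/3}$ for $Q_x$ and to $e^{4\tau/3}$ for its complement. In the case of $D_n$, the family $\mathcal A$ is closed under complementation, and a set and its complement have the same $\Theta$. The three limits now follow from (3.5). ∎

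**4. Proof of Theorem 3.** We have $H(r')\asymp H(r)$ for $r,r'\ge1$ with $|r-r'|\le1$. Indeed, for large $r$ the integrands are comparable where $|F-1/2|\le r^{-1/2}$, and the rest is negligible because $H\ge c$. Consequently

$$p(r+y/r)\asymp e^{-4y}p(r)\quad(r\ge2,\ |y|\le r),\qquad p(r')\le Cp(r)\quad(r'\ge r\ge1).\tag{4.1}$$

We first reduce to the case

$$\tfrac14\log\log n\le\lambda_n^2\le\log\log n\quad\text{for large }n.\tag{4.2}$$

Truncate $\lambda_n^2$ at these two bounds. If $\lambda_n^2\le\frac14\log\log n$ infinitely often, then (1.7) diverges both before and after truncation, since at such $n$ its partial sums are at least $c(\log n)^{1/2}$. The terms with $\lambda_n^2\ge\log\log n$ always have a finite sum. Thus truncation does not affect convergence. In the convergent case it eventually does not increase $\lambda_n$. In the divergent case, Kiefer's law of the iterated logarithm shows that, almost surely, every sufficiently late crossing of the truncated sequence is a crossing of the original one. So we may assume (4.2).

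For large $j$ put $n_j=\lfloor\exp(j/\log j)\rfloor$ and $r_j=\lambda_{n_j}$. Then $r_j^2\asymp\log j$ and $n_{j+1}/n_j-1\asymp1/\log j$. By (4.1), the series (1.7) converges if and only if $\sum p(r_j)$ does.

Suppose it converges. If $nD_n>r_jn_j^{1/2}$ for some $n\in[n_j,n_{j+1}]$, take the first such $n$ and an orthant at which this happens. A binomial median lies within 1 of the mean. So, with conditional probability at least $1/2$, the observations up to time $n_{j+1}$ reduce the deviation of the count in this orthant by at most 1. By (1.4) and (4.1), the probability of a crossing in this block is therefore at most

$$2P\{n_{j+1}^{1/2}D_{n_{j+1}}\ge r_j-C/r_j\}\le Cp(r_j).$$

The Borel–Cantelli lemma completes this case.

Suppose the series diverges. Fix a sign and put

$$\mathcal E_j=\{r_j<n_j^{1/2}D_{n_j}^\pm\le r_j+C_3/r_j\}.$$

By (1.4) and (4.1), $P(\mathcal E_j)\asymp p(r_j)$ for large $j$ if the constant $C_3$ is large enough.

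Let $i<j$ be large, and put $\sigma=n_i/n_j$. Form the same normalized statistic from the observations with indices $n_i+1,\dots,n_j$. It is independent of $\mathcal E_i$. By subadditivity of the supremum, on $\mathcal E_i\cap\mathcal E_j$ it exceeds

$$t=\frac{r_j-(r_i+C_3/r_i)\sigma^{1/2}}{(1-\sigma)^{1/2}}.$$

Note that $\log(1/\sigma)\ge c(j-i)/\log j$.

If $j-i\ge(\log j)^2$, then $\sigma\le j^{-c}$ and $t\ge r_j-1/r_j$. By (1.4) and (4.1), the probability of exceeding $t$ is at most $Cp(r_j)$.

If $j-i<(\log j)^2$, put $v=r_i^2(1-\sigma)$. Then $v\ge c\min(j-i,\log j)\ge c(j-i)^{1/2}$ and $t\ge\frac12v^{1/2}-C_3v^{-1/2}$. By (1.1), the probability of exceeding $t$ is at most $Ce^{-cv}$.

In both cases,

$$P(\mathcal E_i\cap\mathcal E_j)\le CP(\mathcal E_i)\big[P(\mathcal E_j)+e^{-c(j-i)^{1/2}}\big].$$

Since $\sum P(\mathcal E_j)=\infty$, it follows that $\sum_{i,j\le k}P(\mathcal E_i\cap\mathcal E_j)\le C(\sum_{j\le k}P(\mathcal E_j))^2$ for large $k$. By the Kochen–Stone lemma [13], these two facts imply that infinitely many $\mathcal E_j$ occur with positive probability. The event that $n^{1/2}D_n^\pm>\lambda_n$ infinitely often is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability one. ∎
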